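# Efficiency of stepwise estimation for pair-copula constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stepwise semiparametric (SSP) estimator for a pair-copula construction is known to be semiparametrically efficient when the copula is Gaussian. We prove a converse. On any regular vine with at least three variables, take smooth pair-copula families that can approach independence. If SSP is efficient throughout the model, then every family is Gaussian. The same holds for any other estimator that fits each pair-copula from the variables it involves. A single Gumbel or Student's *t* family above the ground level rules out efficiency at every parameter value. Finally, we determine exactly which pair-copulae of a Gaussian vine may be set to independence without making SSP inefficient.

## 1. Introduction

The pair-copula construction (PCC) of Joe [9] and Bedford and Cooke [2] builds a multivariate copula from bivariate ones, arranged in levels. Since Aas *et al.* [1], it has usually been fitted one level at a time, starting from the ranks. Hobæk Haff [7] derived the limit distribution of this stepwise semiparametric (SSP) estimator, and Gauss and Nagler [5] extended the theory to a growing number of parameters.

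SSP ignores whatever the higher levels reveal about the lower ones. Nevertheless, Theorem 2 of [7] states that it is semiparametrically efficient for the Gaussian copula. This raises a question that does not appear to have been considered: *for which pair-copula families can one estimate level by level without losing information?*

The closest results concern the joint pseudo-likelihood estimator. Klaassen and Wellner [11] established efficiency in the bivariate Gaussian model. Genest and Werker [6] gave conditions for efficiency in a given family, and concluded that it is exceptional. Hoff *et al.* [8] and Segers *et al.* [15] treated Gaussian copulae with structured correlation matrices, and Chen *et al.* [4] attained the bound in general by a joint sieve method. None of these works determines the class of families for which a procedure is efficient. For stepwise procedures we show that this can be done, and that the answer characterises the Gaussian copula.

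Section 2 describes the information bound of a PCC. The main results are in Section 3, followed by examples in Section 4 and some remarks in Section 5. The longer proofs are collected in the Appendix.

We observe $n$ independent copies of a $d$-variate vector with unknown, absolutely continuous margins. Its transform to uniform margins, $U$, follows a simplified PCC on a given regular vine. An edge $e=(i,j|v)$ lies at level $|v|+1$ and involves the variables $w(e)=v\cup\{i,j\}$. It is either *active*, carrying a family $C_e(\cdot,\cdot;\theta_e)$, or fixed at the independence copula. The parameters $\theta_e$ vary independently of each other. When an edge is under consideration, we write
$$x=F_{i|v}(U_i|U_v),\qquad y=F_{j|v}(U_j|U_v),\qquad z=U_v. \tag{1}$$
Then $(x,y)$ has distribution $C_e$ and is independent of $z$.

The sets $w(e)$ and the singletons are called *blocks*, and an edge $f$ is *inside* $w$ if $w(f)\subset w$. We use the following standard facts (Kurowicka and Cooke [12]). Each pair $\{i,j\}$ is the conditioned pair of exactly one edge, and the edges inside a block form a regular vine on it. Above the ground level, $v$, $v\cup i$ and $v\cup j$ are blocks. The edges inside $v\cup i$, but not inside $v$, form a chain $(i,l_1),(i,l_2|l_1),\ldots$. Their $h$-functions, $h(x|y)=\partial_yC(x,y)$, successively transform $u_i$ into $F_{i|v}$.

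## 2. Information bounds

### 2.1. Pair-copula families

Every active edge is assumed to fulfil the first of the following conditions. The second is needed only for Theorem 2.

**Condition 1.** The parameter set $\Theta\subset\mathbb R^p$, $p\ge1$, is open and connected. The copula is real analytic on $(0,1)^2\times\Theta$ and has a density $c>0$. The family is differentiable in quadratic mean, with score $\phi=\partial_\theta\log c$ and nonsingular Fisher information. For each $\theta$, there is a constant $M$ such that
$$\mathrm E\{(\partial_x\log c)^2\mid x\}\le \frac{M}{x^2(1-x)^2},\qquad \mathrm E\{(\partial_y\log c)^2\mid y\}\le \frac{M}{y^2(1-y)^2}. \tag{2}$$

**Condition 2.** There is a continuously differentiable curve $\theta(s)$, $0<s\le1$, with $\theta'(s)\ne0$, along which (2) holds with a single $M$. As $s\to0$, $C(x,y;\theta(s))\to xy$ locally uniformly on $(0,1)^2$, together with its derivatives in $(x,y)$ up to order two.

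Bounds of type (2) are customary; see Bickel *et al.* [3, Section 4.7] and [15]. The independence copula need not belong to the family, and the Fisher information may diverge along the curve. Both conditions hold for the Gaussian, Clayton, Gumbel and Frank families, and for Student's *t* with free degrees of freedom. For the last four, $x(1-x)\partial_x\log c$ is bounded, uniformly along a curve to independence.

### 2.2. Scores and influence functions

Let $\mathcal H$ be the space of absolutely continuous functions $\xi$ on $[0,1]$ with $\xi(0)=\xi(1)=0$ and $\xi'\in L^2$, normed by $\|\xi'\|$. For a pair-copula and $\xi,\eta\in\mathcal H$, put
$$L(t,\xi,\eta)=t^T\phi+\xi'(x)+\eta'(y)+\xi(x)\,\partial_x\log c+\eta(y)\,\partial_y\log c. \tag{3}$$
At an inactive edge, $t$ is absent.

Replace $\theta$ by $\theta+\varepsilon t$ and the uniform margins by $u+\varepsilon A_l(u)$, where the $A_l$ are smooth with compact support. Differentiate at $\varepsilon=0$. Let $S_w(t,A)$ be the derivative of the log density of $U_w$, with $S_\varnothing=0$. Let $\delta_{i|v}$ be the derivative of $F_{i|v}$, expressed as a function of $(x,z)$. These expressions are linear in $t$, $A_l$ and $A_l'$, and we use them for all $A\in\mathcal H^d$.

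**Lemma 1.** *For each edge $e=(i,j|v)$ and almost every $z$, we have $\delta_{i|v}(\cdot,z)\in\mathcal H$ and*
$$\partial_x\delta_{i|v}=S_{v\cup i}-S_v,\qquad S_{w(e)}=S_v+L_e\{t_e,\delta_{i|v}(\cdot,z),\delta_{j|v}(\cdot,z)\}. \tag{4}$$
*For blocks $w'\subset w$, $\mathrm E(S_w|U_{w'})=S_{w'}$. As a map of the components of $(t,A)$ belonging to $w$, $S_w$ is bounded and one-to-one into $L^2$. For $t=0$, the bound depends only on $d$ and the constants $M$.*

See Appendix A.1 for the proof. Let $\mathcal T_w$ be the space of all $S_w(t,A)$, and $\mathcal S_w$ the subspace with $t=0$. Both are closed, since $A_l'=\mathrm E(S_w|U_l)$. Let $\mathcal E_w$ be the orthogonal complement of $\mathcal S_w$ in $\mathcal T_w$. Its dimension is the number of parameters inside $w$. We drop the subscript when $w=\{1,\ldots,d\}$.

The efficient influence function of $\theta_e$ is the unique vector $\psi_e$ with entries in $\mathcal T$ such that $\mathrm E\{\psi_eS(t,A)\}=t_e$ for all $(t,A)$. The entries of these vectors span $\mathcal E$, and likewise within each block. As usual (van der Vaart [16, Lemma 25.23]), we call an estimator *efficient* at $\theta$ if, for every active $e$,
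$$\sqrt n(\hat\theta_e-\theta_e)=n^{-1/2}\sum_{k=1}^n\psi_e(U^{(k)})+o_P(1). \tag{5}$$

## 3. Efficiency of stepwise estimators

### 3.1. A necessary condition

Call an estimator *local* if each $\hat\theta_e$ depends only on the observations of the variables in $w(e)$. SSP is local, as is stepwise inversion of Kendall's tau. So is a procedure that obtains $\hat\theta_e$ from an efficient joint fit of the whole block $w(e)$.

Suppose that a local estimator satisfies (5). Redraw the variables outside $w(e)$ from their conditional distribution, obtaining $\tilde U^{(k)}$. This leaves $\hat\theta_e$ unchanged, so $n^{-1/2}\sum_k\{\psi_e(U^{(k)})-\psi_e(\tilde U^{(k)})\}=o_P(1)$. By the central limit theorem, the summands vanish almost surely. Thus $\psi_e$ is a function of $U_{w(e)}$. By Lemma 1, it is then also the efficient influence function in every block containing $w(e)$. Consequently,
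$$\mathcal E_{w'}\subset\mathcal T_w\qquad\text{for all blocks } w'\subset w. \tag{6}$$

**Theorem 1.** *Let $e$ lie above the ground level, with all edges inside $w(e)$ active, and put $H(y|x)=\partial_xC_e(x,y)$. If some local estimator is efficient at $\theta$, then there are $t\in\mathbb R^p$ and $\xi,\eta\in\mathcal H$, with $\xi\neq0$, such that*
$$t^T\partial_\theta H+\xi(x)\,\partial_xH+\eta(y)\,\partial_yH=0\qquad\text{on }(0,1)^2. \tag{7}$$

**Proof.** By (A.1) below, with the arguments exchanged, (7) is equivalent to $L_e(t,\xi,\eta)=\xi'(x)$. Let $\psi\in\mathcal E_{v\cup i}$. By (6), $\psi=S_{w(e)}(t,A)$ for some $(t,A)$. Conditioning on $(x,z)$ gives $\psi=S_{v\cup i}(t,A)$ as well. Hence, by (4),
$$\psi=b(z)+\partial_x\delta(x,z), \tag{8}$$
where $b=\mathrm E(\psi|z)$, and $\xi=\delta(\cdot,z)$ solves (7) with the same $t$ for almost every $z$.

Now let $f$ be the edge with $w(f)=v\cup i$, and let $\psi$ be an entry of $\psi_f$. It is not orthogonal to $\phi_f$, whereas $\mathrm E(\phi_f|z)=0$. So $\psi$ is not a function of $z$, and $\delta\ne0$. □

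Equation (7) says that the distribution of one argument can be perturbed, within the model, without changing the conditional distribution of the other.

### 3.2. The Gaussian copula

A PCC is *truncated after level $m$* if exactly the edges at levels $1,\ldots,m$ are active. The complete construction corresponds to $m=d-1$.

**Theorem 2.** *Consider a PCC truncated after a level $m\ge2$, whose families fulfil Conditions 1 and 2. The following statements are equivalent.*

1. *At every $\theta$, some local estimator is efficient.*
2. *The SSP estimator is efficient at every $\theta$.*
3. *Every pair-copula family consists of Gaussian copulae.*

The families may differ from edge to edge, be asymmetric, and have any finite number of parameters. That 3 implies 2 is Theorem 2 of [7], and also follows from Theorem 3 below. Clearly, 2 implies 1. The remaining implication is proved in Appendices A.2–A.4.

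Above the ground level, the proof shows that each argument of $C_e$ obeys an infinitesimal additive noise model given the other. Non-Gaussian distributions with additive noise representations in both directions exist, if different transformations are allowed in the two directions (Zhang and Hyvärinen [18]). Efficiency forces the transformations to agree, and an argument of Darmois–Skitovich type (Kagan *et al.* [10]) then gives normality. The ground level requires a separate argument.

### 3.3. Gaussian vines with independence copulae

Now let an arbitrary set of edges be active, each with a Gaussian copula and $\rho_e\in(-1,1)$. Form a graph on the variables by joining $i$ and $j$ whenever the edge with conditioned pair $\{i,j\}$ is active. Let $N(i)$ be the set of neighbours of $i$.

**Theorem 3.** *In this model, the SSP estimator is efficient at every parameter value if and only if*
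$$N(i)\cap v=N(j)\cap v\qquad\text{for every active edge }(i,j|v). \tag{9}$$
*If (9) fails, there are parameter values at which no local estimator is efficient.*

We prove this in Appendix A.5. Every truncated vine satisfies (9). The sufficiency part is related to the closed form of maximum likelihood estimators in decomposable graphical models (Lauritzen [13]). For links between sparse vines and graphical models, see Müller and Czado [14].

## 4. Examples

The first two examples treat the non-Gaussian families of Examples 4.2 and 4.3 in [7]. Equation (7) keeps its form under smooth, parameter-dependent transformations of $x$ and $y$, where $\xi$ and $\eta$ are rescaled and acquire terms linear in $t$. It therefore suffices to obtain $t=0$ and $\xi=0$ on a convenient scale.

**Example 4.1.** Write the Gumbel copula as $\exp\{-(X+Y)^\gamma\}$, with $X=(-\log x)^{1/\gamma}$, $Y=(-\log y)^{1/\gamma}$ and $0<\gamma<1$. Then $\log H=\ell(X+Y)-\ell(X)$, where $\ell(X)=(\gamma-1)\log X-X^\gamma$. With $B=1/\ell'$ and $k=t\,\partial_\gamma\ell+\xi\ell'$, equation (7) becomes
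$$t\,(B\,\partial_\gamma\ell)(X+Y)+\xi(X)+\eta(Y)=k(X)B(X+Y).$$
Since $\ell'$ is one-to-one, this can be solved for either $\xi$ or $\eta$, so both are smooth. Applying $\partial_X\partial_Y(\partial_X-\partial_Y)$ gives
$$k''(X)B'(X+Y)+k'(X)B''(X+Y)=0.$$
At infinity, $B''(X)/B'(X)\sim-\gamma/X$, so $k$ must be constant. Then $(t\,\partial_\gamma\ell-k)B$ is affine. As $B\,\partial_\gamma\ell\sim X\log X/\gamma$ and $B\sim-X^{1-\gamma}/\gamma$, we get $t=k=0$, and hence $\xi=0$.

**Example 4.2.** For Student's *t*-copula, let $X=T_\nu^{-1}(x)$ and $Y=T_\nu^{-1}(y)$, with $T_\nu$ the univariate c.d.f. Then $H=T_{\nu+1}(Q)$, where
$$Q=\frac{Y-\rho X}{\sigma(X)},\qquad \sigma(X)^2=\frac{(\nu+X^2)(1-\rho^2)}{\nu+1}.$$
With $\omega=\partial_\nu T_{\nu+1}/T'_{\nu+1}$, equation (7) reads
$$t_\nu\sigma\{\omega(Q)+\partial_\nu Q\}+t_\rho\frac{\rho Y-X}{1-\rho^2}-\xi(X)\Big\{\rho+\frac{X(Y-\rho X)}{\nu+X^2}\Big\}+\eta(Y)=0.$$
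Two derivatives in $Y$ give $\eta''(Y)=-t_\nu\omega''(Q)/\sigma(X)$. Letting $X\to\infty$ shows that $\eta''=0$, so $t_\nu\omega''=0$. If $\omega$ were affine, the univariate score for $\nu$, which is $(\omega T'_{\nu+1})'/T'_{\nu+1}$, would be bounded. It is not, so $t_\nu=0$. The coefficient of $Y$ now shows that $X\xi(X)/(\nu+X^2)$ is constant. It vanishes at $X=0$, so $\xi=0$, and then $t_\rho=0$.

By Theorem 1, a complete or truncated PCC with either of these families above the ground level has no parameter value at which a local estimator is efficient.

**Example 4.3.** Take $d=3$, with $C_{12}$ and $C_{13|2}$ Gaussian and $C_{23}$ fixed at independence. This violates (9). At $\rho_{12}=0$ and $\rho_{13|2}=\rho$, the score for $\rho_{12}$ is $Z_2(Z_1-\rho Z_3)/(1-\rho^2)$, where $Z_l=\Phi^{-1}(U_l)$. It is orthogonal to the other scores, so the variance bound is $1-\rho^2$. SSP has asymptotic variance 1, so its efficiency can be arbitrarily low. The mechanism is that of seemingly unrelated regressions (Zellner [17]).

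## 5. Concluding remarks

Under Conditions 1 and 2, the efficiency found in [7] belongs to the Gaussian copula alone. For other families, it cannot be recovered by improving the individual steps, because the missing information lies in variables that those steps do not use.

Theorem 2 concerns efficiency throughout a model, so a non-Gaussian model may still be efficient at particular points, such as independence. Theorem 1 provides the pointwise test. We have not classified models with shared parameters, vines truncated after the ground level, or families that satisfy (7) but not Condition 2.

## Appendix

### A.1. Proof of Lemma 1

First consider one pair-copula. Hardy's inequality, $\int\xi^2/\{x(1-x)\}^2\,dx\le16\|\xi'\|^2$, and (2) show that $L$ is bounded. For $t=0$, the bound depends only on $M$. By (2), $y\mapsto c(\cdot,y)^{1/2}$ is locally Lipschitz into $L^2(0,1)$. Hence $h(\cdot|y)$ is, for every $y$, the c.d.f. with density $c(\cdot,y)$.

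For almost every $y$ and all $x$,
$$t^T\partial_\theta h+\xi\,\partial_xh+\eta\,\partial_yh=\int_0^x\{L(t,\xi,\eta)-\eta'(y)\}\,c\,dx', \tag{A.1}$$
and the integral over $(0,1)$ is zero. Indeed, the integrand is $t^T\partial_\theta c+\partial_x(\xi c)+\eta\,\partial_yc$. The derivatives in $\theta$ and $y$ may be moved outside the integral, by quadratic mean differentiability and (2), respectively. This proves both claims for smooth, compactly supported $\xi$, and such functions are dense in $\mathcal H$. In particular, $\mathrm E(L|y)=\eta'(y)$. The same holds with the arguments exchanged.

We proceed by induction on the level. At the ground level, $\delta_{i|\varnothing}=A_i$. Given the first identity in (4), the second follows by differentiating the logarithm of $f_{w(e)}=c_e(x,y)f_{v\cup i}f_{v\cup j}/f_v$. Since $(x,y)$ is independent of $z$, the bounds and conditional expectations follow from those of $L$. The derivative of $F_{i|v\cup j}=h(x|y)$ is the left-hand side of (A.1), with $\xi=\delta_{i|v}$ and $\eta=\delta_{j|v}$. The integrand is then $(S_{w(e)}-S_{v\cup j})c$. Substituting $h(x'|y)$ as the variable of integration gives the first identity at the next level, with the required boundary values.

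Finally, $S_w=0$ implies $A_l'=\mathrm E(S_w|U_l)=0$. Level by level, (4) then gives $t_e^T\phi_e=0$, so $t_e=0$. □

### A.2. Scores near independence

Fix an active edge $(i,j|v)$ above the ground level, and fix the parameters inside $v$. Let the remaining edges inside $v\cup i$ follow the curves of Condition 2, at times $s_r\to0$. In the coordinates $(x,z)$, the spaces $\mathcal S_{v\cup i}$ and $\mathcal E_{v\cup i}$ become subspaces $\mathcal S^r$ and $\mathcal E^r$ of the fixed space $L^2(dx\times P_z)$. Call a function *additive* if it is a function of $x$ plus a function of $z$.

**Lemma 2.** *(a) Every weak limit point of a bounded sequence $S^r\in\mathcal S^r$ is additive.*

*(b) Let $\mathcal G\subset\mathcal H$ have finite dimension. For large $r$, $\mathcal E^r$ contains no function $b(z)+\xi'(x)$ with $\xi\in\mathcal G\setminus\{0\}$.*

**Proof.** In the chain that produces $F_{i|v}$, the second arguments are fixed smooth functions of $z$. By Condition 2, $F_{i|v}\to u_i$ locally uniformly, together with its first derivatives.

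(a) The marginal perturbations $A^r_l$ that generate $S^r$ are bounded in $\mathcal H$. They are therefore uniformly bounded, and along a subsequence $A_i^r$ converges uniformly to some $A\in\mathcal H$. Hence,
$$\delta^r_{i|v}=\sum_{l\in v\cup i}A^r_l(u_l)\,\partial_{u_l}F_{i|v}\longrightarrow A(x)$$
locally uniformly. Its derivative in $x$, which is $S^r-\mathrm E(S^r|z)$, is bounded in $L^2$. It thus converges weakly to $A'(x)$.

(b) Otherwise, along a subsequence, $b_r+\xi_r'\in\mathcal E^r$ with $\|\xi_r'\|=1$ and $\xi_r\to\xi$ in $\mathcal H$. Let $S^r$ be the score obtained by perturbing only margin $i$, in the direction $\xi$. This sequence is bounded by Lemma 1, satisfies $\mathrm E(S^r|z)=0$, and converges weakly to $\xi'$ by the proof of (a). Then $0=\langle\xi_r',S^r\rangle\to1$, a contradiction. □

### A.3. Proof of Theorem 2 above the ground level

Assume (6) at every $\theta$. Fix an active edge $e=(i,j|v)$ above the ground level, and a value of $\theta_e$. We may suppose that $C_e$ is not the independence copula, which is Gaussian.

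*Step 1: The solutions of (7).* Let $\mathcal G$ be the space of all $\xi$ for which (7) holds with some $(t,\eta)$, and $\mathcal G_0$ the subspace for which one can take $t=0$. Since $L(t,\xi,\eta)=\xi'$, the *partner* $\eta$ of $\xi$ is determined by $\eta'=\mathrm E\{\xi'(x)|y\}$. For $\xi\in\mathcal G_0$,
$$\xi(x)\,\partial_xH+\eta(y)\,c=0. \tag{A.2}$$
The function $\partial_xH$ is analytic and not identically zero, so $\eta=0$ implies $\xi=0$. If $\xi$ vanishes at one interior point, then $\eta=0$. Hence $\dim\mathcal G_0\le1$ and $\dim\mathcal G\le p+1$. A nonzero $\xi\in\mathcal G_0$ has no interior zeros. Its partner is nonzero and, by (A.2), smooth.

Let $\xi$ span $\mathcal G_0$. By (8), for all values of the lower parameters, every $\psi\in\mathcal E_{v\cup i}$ has the form
$$\psi=b(z)+\xi_1'(x)+\alpha(z)\xi'(x),\qquad \xi_1\in\mathcal G. \tag{A.3}$$
As in the proof of Theorem 1, some such $\psi$ is not a function of $z$. By Lemma 2(b), $\xi\neq0$, and there is a parameter value at which some $\psi$ has a nonconstant $\alpha$. Fix this value and this $\psi$, and let $\eta$ be the partner of $\xi$.

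Exchanging $i$ and $j$, we obtain a function $\tilde\eta$ without interior zeros, which has a smooth partner $\tilde\xi\ne0$. For all values of the lower parameters, $\mathcal E_{v\cup j}$ lies in the closed space
$$\mathcal M=\{b_1(z)+b_2(y)+b_3(z)\tilde\eta'(y):\ b_1,b_2,b_3\in L^2\}.$$

*Step 2: The two directions agree.* By (6) and Lemma 1, the function
$$F=\mathrm E(\psi|y,z)=b(z)+\mathrm E(\xi_1'|y)+\alpha(z)\eta'(y)$$
belongs to $\mathcal T_{v\cup j}$. It does not depend on the parameters inside $v\cup j$ that are not inside $v$, so we may send those along their curves to independence.

Decompose $F$ into its projections on $\mathcal E_{v\cup j}$ and $\mathcal S_{v\cup j}$. The first lies in $\mathcal M$. The second is bounded, and its weak limit points are additive by Lemma 2(a). Thus $F\in\mathcal M$. Since $\alpha$ is nonconstant, $\eta$ is proportional to $\tilde\eta$. By symmetry, $\tilde\xi$ is proportional to $\xi$. In particular, $\xi$ and $\eta$ are both smooth and free of interior zeros. Normalise so that $\tilde\eta=\eta$ and $\tilde\xi=\kappa\xi$, where $\kappa\neq0$.

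*Step 3: Normality.* Define new variables by $dX=dx/\xi(x)$ and $dY=dy/\eta(y)$. Their joint density is $f=c|\xi\eta|$, with margins $|\xi|$ and $|\eta|$. Write $a_1(X)=\xi'(x)$ and $a_2(Y)=\eta'(y)$. The identities $L(0,\xi,\eta)=\xi'$ and $L(0,\kappa\xi,\eta)=\eta'$ become
$$(\partial_X+\partial_Y)\log f=a_1(X),\qquad(\kappa\partial_X+\partial_Y)\log f=a_2(Y).$$
If $\kappa=1$, then $\xi'$ is constant, which is impossible. Therefore,
$$(1-\kappa)\,\partial_X\log f=a_1-a_2,\qquad(1-\kappa)\,\partial_Y\log f=a_2-\kappa a_1.$$
Equality of the mixed derivatives gives $\kappa a_1'(X)=a_2'(Y)$. So $a_1$ and $a_2$ are affine, and $\log f$ is quadratic.

Moreover, $a_1=\partial_X\log|\xi|$, so $|\xi|$ is the exponential of a quadratic in $X$. It tends to zero at both ends of the range of $X$, which must therefore be $\mathbb R$. The same holds for $Y$. Hence $f$ is a bivariate normal density, and $C_e$ is Gaussian.

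As $\theta_e$ was arbitrary, the whole family is Gaussian. Nonsingularity of the information forces $p=1$ and $d\rho/d\theta_e\neq0$. In particular, its correlation $\rho$ fills an interval.

### A.4. Proof of Theorem 2 at the ground level

Every ground level edge, say $(1,2)$, lies below an edge $(1,3|2)$, which we now know to be Gaussian. We pass to normal scores, writing $z=U_2$,
$$x=g(U_1,z),\qquad g(u,z)=\Phi^{-1}\{h_{12}(u|z)\},$$
and similarly $y$ for the pair $(3,2)$. Let $p_1$ and $p_3$ be the numbers of parameters of these two pairs.

On this scale, $H=\Phi\{(y-\rho x)/\sqrt{1-\rho^2}\}$, and (7) has the solutions $(t_\rho,\xi,\eta)=(0,1,\rho)$ and $(-\rho(1-\rho^2),x,\rho^2y)$. On the uniform scale, their derivatives $\xi'$ are $-x$ and $1-x^2$. For $\rho\ne0$, they span $\mathcal G$ by Step 1. By (A.3), every $\psi\in\mathcal E_{12}$ has the form
$$\psi=b(z)+\alpha(z)x+\beta(x^2-1),\qquad\beta\in\mathbb R. \tag{A.4}$$

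*Step 4: A dimension count.* The function $\mathrm E(\psi|y,z)=b+\rho\alpha y+\rho^2\beta(y^2-1)$ belongs to $\mathcal T_{32}$ for an interval of values of $\rho$. So does each coefficient of this polynomial in $\rho$. Let $R_1$ be the span of the functions $\alpha$ in (A.4), over all $\psi$ and all $\theta_{12}$. Define $R_3$ correspondingly. Then, at all parameter values,
$$R_1y\subset\mathcal T_{32},\qquad R_3x\subset\mathcal T_{12}.$$

Let $R_l^0$ be a complement in $R_l$ of the constants that it contains. By Lemma 2(a), a finite-dimensional subspace of $R_1^0y$ meets $\mathcal S_{32}$ only in zero, close enough to independence. Otherwise, a limit of unit vectors would be an additive function $\alpha y$ with $\alpha$ nonconstant. Thus $\dim R_1^0\le p_3$, and likewise $\dim R_3^0\le p_1$.

Conversely, let $\theta_{12}=\theta(s)$ with $s$ small, and suppose that $\alpha$ is constant in (A.4). Lemma 2(b) gives $\psi=b(z)$. This is orthogonal to $\phi_{12}$ as well as to $\mathcal S_{12}$, so $\psi=0$. Hence $p_1\le\dim R_1^0$, and likewise $p_3\le\dim R_3^0$. All four numbers therefore have a common value $p$. For all sufficiently small $s$, we have the algebraic direct sum
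$$\mathcal T_{12}=R_3^0x\oplus\mathcal S_{12}. \tag{A.5}$$

Let $V$ be the span of $R_3^0$ and the constants. For $\alpha\in R_1$, project $\alpha y$ on $\mathcal E_{32}$ and $\mathcal S_{32}$, and pass to the limit as in Step 2. This shows that $\alpha y$ is an additive function plus an element of $R_3y$. Thus $R_1\subset V$.

*Step 5: The conditional distribution is a normal shift.* If $L(t,A,B)=-r(z)x$, then conditioning on $z$ gives $B=0$, and (A.1) becomes
$$t^T\partial_\theta g+A(u)\,\partial_ug=r(z). \tag{A.6}$$
In particular, the elements of $V$ have smooth versions. Write $g_s$ for $g$ at $\theta(s)$. By (A.5), equation (A.6) holds with $t=\theta'(s)$, some $A=A_s$ and some $r=r_s\in R_3^0$.

Fix $z_0$, and define $q_s$ on $\mathbb R\times(0,1)$ by $q_s\{g_s(u,z_0),z\}=g_s(u,z)$. On differentiating in $s$ and using (A.6), the function $A_s$ cancels:
$$\partial_sq_s+r_s(z_0)\,\partial_xq_s=r_s(z). \tag{A.7}$$
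By Condition 2, $q_s(x,z)\to x$ and $\partial_xq_s\to1$, locally uniformly as $s\to0$.

Choose $z_1,\ldots,z_p$ such that $r\mapsto\{r(z_l)-r(z_0)\}_{l\le p}$ is invertible on $R_3^0$. Evaluating (A.7) at the points $(0,z_l)$ then determines $r_s$ continuously, for $s\le s_0$, say. Put $m_s=\int_{s_0}^sr_{s'}\,ds'\in R_3^0$ and $\lambda_s=m_s(z_0)$. Integration of (A.7) gives
$$q_s(x+\lambda_s,z)=q_{s_0}(x,z)+m_s(z). \tag{A.8}$$

Suppose that $|\lambda_s|\to\infty$ as $s\to0$. Then $-\lambda_s$ runs continuously out along a half-line, and $\partial_xq_{s_0}(-\lambda_s,z)=\partial_xq_s(0,z)\to1$. Consequently, $q_{s_0}(-\lambda_s,z)/\lambda_s\to-1$. Taking $x=-\lambda_s$ in (A.8), we get $m_s(z)/\lambda_s\to1$ for every $z$. This is impossible, because $R_3^0$ has finite dimension and contains no nonzero constant.

So $\lambda_s$ is bounded along some sequence tending to zero. Differentiating (A.8) in $x$ and following that sequence gives $\partial_xq_{s_0}\equiv1$. Hence $q_s(x,z)=x-\mu_s(z)$ for all $s\le s_0$. By (A.8), $\mu_s-\mu_{s_0}\in V$. Since $\mu_s\to0$ pointwise, every $\mu_s$ belongs to $V$.

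If $\mu_s$ is constant, $C_{12}$ is the independence copula. This cannot hold on an interval, since $\theta'(s)^T\phi_{12}\ne0$. There is therefore an interval of values of $s$ on which $\mu_s$ is nonconstant.

*Step 6: The shift is normally distributed.* Fix such an $s$, and put $\mu=\mu_s$ and $W=g_s(U_1,z_0)$. Then
$$W=\mu(z)+x,$$
with $x$ standard normal and independent of $z$. For smooth, compactly supported $a$, the function $a'(W)-a(W)x$ is a score for the first margin. By truncation, the choices $a(W)=1$ and $a(W)=W$ show that $x$ and $x^2-1+\mu x$ belong to $\mathcal S_{12}$. By (A.5), $\mu x$ lies in $\mathcal T_{12}\setminus\mathcal S_{12}$, and hence so does $x^2-1$. Some $\psi$ in (A.4) therefore has $\beta\neq0$.

For any $\psi$ in (A.4), orthogonality to the marginal scores and integration by parts give
$$\mathrm E[a(W)\{\alpha(z)+2\beta x\}]=0.$$
Thus $\mathrm E\{\alpha(z)+2\beta x\mid W\}=0$. Multiplying by $e^{\mathrm i\omega W}$ and taking expectations, we obtain
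$$\mathrm E(\alpha e^{\mathrm i\omega\mu})+2\beta\,\mathrm i\omega\,\mathrm E(e^{\mathrm i\omega\mu})=0,\qquad\omega\in\mathbb R.$$
If $P_\mu$ is the law of $\mu(z)$, this means that
$$2\beta P_\mu'=\mathrm E(\alpha|\mu)\,P_\mu \tag{A.9}$$
in the sense of distributions on $\mathbb R$.

Take $\beta\ne0$. Then $P_\mu'$ is a finite signed measure, so $P_\mu$ has a bounded density. At a critical point $z_*$ of $\mu$, the event $|\mu(z)-\mu(z_*)|\le\varepsilon$ would have probability at least of order $\sqrt\varepsilon$. So $\mu$ has no critical points, and is strictly monotone.

Take instead $\beta=0$. Since $\mu$ is one-to-one, (A.9) gives $\alpha=0$. Then $\psi=b(z)$, which is zero as in Step 4. The map $\psi\mapsto\beta$ is thus one-to-one on $\mathcal E_{12}$, so $p=1$.

It follows that $V$ is spanned by $1$ and $\mu$. Since $R_1\subset V$, $\alpha$ is an affine function of $\mu$. With $\beta\ne0$, (A.9) is now a first order linear equation whose only probability solutions are normal. Hence $(W,\mu(z))$ is bivariate normal. Its components are monotone functions of $U_1$ and $U_2$, so $C_{12}$ is Gaussian.

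We have shown that $g$ is a linear combination of $\Phi^{-1}(u)$ and $\Phi^{-1}(z)$ for an interval of values of the scalar $\theta_{12}$. By analyticity, this holds for all $\theta_{12}$, and the whole family is Gaussian. □

### A.5. Proof of Theorem 3

Write $Z_l=\Phi^{-1}(U_l)$, and let $R$ be the correlation matrix of $Z$.

*Necessity.* Suppose that $e=(i,j|v)$ is active and that some $l\in v$ belongs to $N(i)$ but not to $N(j)$. Take $\rho_e=\rho\ne0$, and set all other parameters to zero. The variables in $v\cup i$ are then independent, as are those in $v\cup j$. In either block, the tangent space consists of the centred sums of univariate functions, plus the span of the products of $Z$'s over adjacent pairs.

In particular, $Z_iZ_l\in\mathcal E_{v\cup i}$. If (6) held, then
$$\mathrm E(Z_iZ_l|U_{v\cup j})=\rho Z_jZ_l$$
would belong to $\mathcal T_{v\cup j}$. It does not, since $j$ and $l$ are not adjacent.

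*Sufficiency.* Assume (9). We claim that, for each $F_{i|v}$ in the construction, $D=N(i)\cap v$ is a clique and $\Phi^{-1}(F_{i|v})$ is the standardised residual of $Z_i$ regressed on $Z_D$. This is trivial for $v=\varnothing$. An inactive edge $(i,j|v)$ changes neither $D$ nor the residual. At an active edge, (9) says that the arguments $x$ and $y$, in normal scores, are residuals on the same set $D$. Then $D\cup\{i,j\}$ is a clique, and $(x-\rho_ey)/\sqrt{1-\rho_e^2}$ is the standardised residual of $Z_i$ on $Z_{D\cup j}$. This proves the claim, and shows that $\rho_e$ is the partial correlation of $Z_i$ and $Z_j$ given $Z_D$.

In terms of the sample second moments of the two arguments, the SSP equation at an active edge is
$$\rho(1-\rho^2)+(1+\rho^2)m_{xy}-\rho(m_{xx}+m_{yy})=0.$$
When $m_{xx}=m_{yy}=1$, it reduces to $(1+\rho^2)(m_{xy}-\rho)=0$, which has a single, simple real root. Suppose that the normal scores of the ranks are rescaled to have mean square one. The same induction then shows that $\hat\rho_e$ is exactly their sample partial correlation given $D$. Their actual mean square is $1+O(\log n/n)$, and SSP is a smooth function of the second moments near $R$. The rescaling thus has an effect of order $o_P(n^{-1/2})$.

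By Klaassen and Wellner [11], the normal scores correlation is asymptotically linear, with influence function $Z_iZ_j-R_{ij}(Z_i^2+Z_j^2)/2$. This is also the influence function of the ordinary sample correlation. Hence $\hat\rho_e$ has influence function $Z^TG_eZ$, where $G_e$ is the gradient of the partial correlation as a function of the covariance matrix. Scale invariance gives $(RG_e)_{ll}=0$ for all $l$. This centres the form and makes it orthogonal to $\mathcal S$ [15, Lemma 2.7]. Its covariance with $S(t,0)$ is the derivative of the partial correlation in the direction $t$, which is $t_e$.

It remains to show that $Z^TG_eZ\in\mathcal T$. Let $\mathcal Q$ be the space of centred quadratic forms involving only squares and products over adjacent pairs. Since $G_e$ is supported on a clique, $Z^TG_eZ\in\mathcal Q$. Each log pair-copula density is also quadratic in the variables of a clique. The submodel with centred normal margins of unknown variances therefore has all its scores in $\mathcal Q$. By Lemma 1, they span a space of dimension $d$ plus the number of active edges, which equals $\dim\mathcal Q$. Thus $\mathcal Q\subset\mathcal T$, and $Z^TG_eZ=\psi_e$. □
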